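\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\A{{\mathcal A}}
\def\T{{\mathcal T}}
\def\oc{{\operatorname{c}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Simple-Interest Student Loans:\\ Complementary Payments and the Hardness of Paying Off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does an extra payment on a student loan make extra payments at other dates more or less worthwhile? We answer this question in the Guasoni--Huang model of income-driven repayment, taxed forgiveness, and simple interest, for an arbitrary income path. As long as the loan is not paid off, payments at all dates are complements. Hence, among balances too large to be repaid by the critical horizon, one critical balance separates payoff from forgiveness. Above it, each date has its own threshold, and it is optimal to pay the maximum when the initial balance is below that threshold and the minimum otherwise. With $N$ payment dates, all thresholds can be computed in $O(N^3\log N)$ operations. Loans that are paid off behave differently: their optimal payments can run through exponentially many patterns as the balance grows, and computing their minimal cost to a prescribed number of digits is NP-hard. This holds for all fixed rational loan terms, and for incomes such that even minimum payments extinguish the loan.
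\end{abstract}

\section{Introduction}

A borrower in an income-driven repayment plan must decide, month after month, whether to pay more than is required. An extra payment may save years of interest. It may also be largely wasted, because the balance outstanding at a fixed horizon is forgiven and only a tax on it is due. Simple interest complicates the choice: unpaid interest earns no further interest, yet it has to be cleared before any money reaches the principal.

Guasoni, Huang, and Khalili \cite{GHK} found the cheapest strategy when interest is compounded. Their solution has the same form for every income path. Below a critical balance the borrower pays the maximum until the debt is gone; above it, the borrower pays the maximum up to a critical horizon and the minimum afterwards. Guasoni and Huang \cite{GH} then introduced simple interest. They solved two cases: that in which maximum payments never reach the principal, and that in which minimum payments are nondecreasing and cover interest from the start. For the remaining loans they gave two ways of improving a strategy, and left the characterization of the optimum open.

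This paper approaches simple interest through a question that does not arise under compounding: \emph{are payments at different dates substitutes or complements?} With compound interest, each dollar lowers the final balance by an amount that depends on its date alone. With simple interest, its effect depends on all other payments, past and future. One might expect diminishing returns. We find the opposite. An earlier payment clears accrued interest, so that more of today's payment goes to the principal. A later payment allows the interest saved today to retire further principal.

For loans that end in forgiveness, complementarity determines the form of the solution without any assumption on the shape of income. There is a single function $X$ of time such that a borrower with initial balance $x$ should pay the maximum when $X(t)>x$ and the minimum otherwise. Thus a larger loan can only remove dates from the schedule of extra payments, while a higher income at any date can only add them. Complementarity also shows that a single critical balance still separates payoff from forgiveness. These conclusions hold for all balances that cannot be repaid by the critical horizon, and an example shows that the last one can fail without this restriction. When payments are made on finitely many dates, $X$ is computed by a fast exact algorithm.

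Loans that are paid off are the easy case under compounding. Under simple interest they are the hard one. Accrued interest acts as a fixed charge on each extra payment, and full repayment gives these payments a target to hit. We show that this is enough to encode the subset-sum problem in a single loan, whatever its rates, tax, and horizon. Unless $\mathrm P=\mathrm{NP}$, the problem left open in \cite{GH} therefore has no solution, valid for all incomes, whose cost can be evaluated to high precision in polynomial time. When the critical horizon is zero, it is NP-hard even to tell whether a loan is below the critical balance.

Several ideas come from other fields. The passage from complementarity to ordered optimizers, and the preservation of submodularity under partial minimization, are due to Topkis \cite{Topkis}. Related convexity properties of running extrema are familiar in queueing theory \cite{MS}; here the running minimum also feeds back into the dynamics. (For the general control of equations with such feedback, see \cite{GWW}.) Nested solutions bound the number of breakpoints in parametric network flows \cite{GGT}, and the description of a family of optimizers by the level sets of one process recalls \cite{BE}. Our recursion resembles that of Wagner and Whitin \cite{WW} for lot sizing, where fixed charges and capacities likewise lead to NP-hardness \cite{FLR}. The hardness results on debt repayment that we know of concern several loans \cite{RSC} or networks of debts \cite{FKMST}, whereas ours concerns one loan with one rate and no fees.

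Three limitations should be stated at the outset. In continuous time, $X$ is characterized but not given in closed form. Our hardness result uses sharply fluctuating incomes and exponentially small differences in cost, so it concerns exact solutions and does not preclude good approximations. Finally, we take the contract as modeled in \cite{GH}, and do not consider plans that waive unpaid interest.

Section \ref{sec:main} sets out the model and the results on forgiveness, and Section \ref{sec:payoff} turns to loans that are paid off. Sections \ref{sec:proofs} and \ref{sec:proofs2} contain the respective proofs, and Section \ref{sec:conc} concludes.

\section{Model and Main Result}\label{sec:main}

The \emph{terms} of the loan are the discount rate $r>0$, the spread $\beta>0$, the tax rate $\omega\in(0,1)$, and the forgiveness horizon $T>0$. The loan rate is $\rho:=r+\beta$. Payments are made on a calendar $\T$, which carries a measure $\mu$. The \emph{continuous calendar}, used in \cite{GH}, is $\T=(0,T]$ with Lebesgue measure. A \emph{discrete calendar} is a set of dates $0<t_1<\dots<t_N\le T$ with counting measure. Statements about times hold $\mu$-almost everywhere.

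Income determines the minimum and maximum payments $m,M\in L^1(\mu)$, which are arbitrary subject to $0\le m<M$. The admissible strategies are $\A:=\{\alpha\in L^1(\mu): m\le\alpha\le M\}$, and $A_t:=\int_{(0,t]}\alpha\,d\mu$ denotes cumulative payments. The balance $b=b(x,\alpha)$ and the principal $p=p(x,\alpha)$ of a loan of size $x$ satisfy
\begin{equation}\label{dyn}
b_t=x+\rho\int_0^t p_s\,ds-A_t,\qquad p_t=\inf\{b_s: s\in\T\cup\{0\},\ s\le t\}.
\end{equation}
It is convenient to solve these equations on all of $[0,T]$, even if the balance turns negative.

Let $x>0$ and $\tau:=\inf\{t: b_t\le0\}$. After $\tau$ the balance is nonincreasing, so the strategy \emph{pays off} the loan if and only if $b_T\le0$. Scheduled payments in excess of the debt are not made. They form the measure
\[
dE:=-b_\tau\,\delta_\tau+1_{(\tau,T]}\,dA,
\]
where $\delta_\tau$ is the unit mass at $\tau$, and $E:=0$ if $b_T>0$. The cost and its minimum are
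\begin{equation}\label{J}
J(x,\alpha):=\int e^{-rt}(dA_t-dE_t)+\omega e^{-rT}b_T^+,\qquad v(x):=\inf_{\alpha\in\A}J(x,\alpha).
\end{equation}
For the continuous calendar, this is the problem of \cite[Section 3]{GH}. If the loan is not paid off, $J$ coincides with
\begin{equation}\label{F}
F(x,\alpha):=\int e^{-rt}dA_t+\omega e^{-rT}b_T,\qquad\text{and we set}\quad f(x):=\inf_{\alpha\in\A}F(x,\alpha).
\end{equation}
Finally, define the critical horizon of \cite{GHK,GH} and the largest loan that can be repaid by then:
\[
t_\oc:=\Big(T+\frac{\log\omega}{\beta}\Big)^+,\qquad \hat x:=\sup\{x\ge0: b_{t_\oc}(x,M)\le0\}.
\]
In particular, $t_\oc=\hat x=0$ if $\omega e^{\beta T}\le1$.

\begin{theorem}\label{th:main}
For either calendar and all payment bounds $m,M$, the following hold.
\begin{enumerate}
\item Payments are complements: for all $x>0$ and $\alpha,\alpha'\in\A$,
\[
F(x,\alpha\vee\alpha')-F(x,\alpha)\le F(x,\alpha')-F(x,\alpha\wedge\alpha').
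\]
\item There is a measurable $X:\T\to[0,\infty]$, vanishing after $t_\oc$, such that for every $x>0$ the smallest minimizer of $F(x,\cdot)$ is
\begin{equation}\label{alphax}
\alpha^x_t:=\begin{cases}M(t)&\text{if }X(t)>x,\\ m(t)&\text{if }X(t)\le x.\end{cases}
\end{equation}
The function $X$ weakly increases at all times if $m$, $M$, or $\omega$ is increased, or if $r$ is decreased with $\rho$ fixed.
\item For $x>\hat x$, optimal strategies for \eqref{J} exist, and each satisfies $\alpha\ge\alpha^x$. Moreover, there is a critical balance $x^*\in[\hat x,\infty)$ with the following properties. If $\hat x<x<x^*$, every optimal strategy pays off the loan. If $x>x^*$, none does, $\alpha^x$ is optimal, and $v(x)=f(x)$.
\end{enumerate}
\end{theorem}

Both sides of (i) are the net cost of the same extra payments $(\alpha'-\alpha)^+$, which are cheaper for the borrower who is already paying more. The curve $X$ takes over the role of the critical horizon. Its analogue under compound interest is infinite before $t_\oc$ and zero afterwards, regardless of income. Under simple interest it depends on income. For example, with a single date $t<T$ and $m=0$, comparing the two extreme payments gives
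\[
X(t)=\frac{M}{\rho t}\Big(1-\frac{e^{r(T-t)}/\omega-1}{\rho(T-t)}\Big)^+ .
\]
Note that the monotonicity in (ii) includes the minimum payment. For a loan that will be forgiven, a higher required payment at one date, even a distant one, never crowds out voluntary payments at other dates.

Because the strategies \eqref{alphax} are nested, they can all be computed at once.

\begin{theorem}\label{th:alg}
On a discrete calendar with $N$ dates, $f$ is concave and piecewise affine with at most $N+1$ pieces. Given the data and the discount factors, $f$ and $X(t_1),\dots,X(t_N)$ can be computed with $O(N^3\log N)$ arithmetic operations and comparisons. For fixed rational terms and rational data, $f(x)$ can be computed to within $\delta$ in time polynomial in the size of the data and $\log(1/\delta)$. Hence the same is true of $v(x)$ when $x>x^*$.
\end{theorem}

Discrete calendars approximate the continuous one. By Lemma \ref{lem:stable} below, collecting payments at the ends of $N$ equal periods changes every cost $J$ by $O(1/N)$.

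\begin{remark}\label{rem:hat}
Below $\hat x$, payoff and forgiveness need not be separated by one threshold. Take $\rho=1$, $e^{-r}=0.7$, $\omega=0.9$, $T=5$, and dates $1$ and $3$ with payment ranges $[0,3]$ and $[3.9,4]$. For $1\le x\le1.2$, whatever remains after the second date is principal, and each unit of it costs $0.9\cdot0.49\cdot3=1.323$ as of that date. So the second payment should be maximal. A first payment $a\in[0,2x]$ then gives the cost
\[
0.7a+0.343\big(B+0.323(B-4)^+\big),\qquad B:=4x-a-2(a-x)^+ .
\]
For $x=1.01$ the unique minimum is at $a=0$, and the loan is forgiven. For the larger loan $x=1.2$ it is at $a=2.4$, and the loan is paid off.
\end{remark}

\section{Paying Off the Loan}\label{sec:payoff}

With compound interest, a loan that minimum payments would extinguish is best repaid as fast as possible \cite[Section 4]{GH}. This section shows that with simple interest such loans admit neither the structure of Theorem \ref{th:main} nor, unless $\mathrm P=\mathrm{NP}$, an algorithm like that of Theorem \ref{th:alg}.

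We impose $M=3m$, the ratio used in the numerical example of \cite{GH}, so that only the income path is free. An \emph{instance} consists of a rational $x>0$ and a strictly positive $m$. For the continuous calendar, $m$ is a step function with rational breakpoints and values. For discrete calendars, it is a list of rational dates and amounts. Numbers are written in binary.

\begin{theorem}\label{th:hard}
Fix any rational terms $r,\beta,T>0$ and $\omega\in(0,1)$, and either kind of calendar.
\begin{enumerate}
\item Given an instance and a rational $\delta>0$, it is NP-hard to compute $v(x)$ to within $\delta$. This is so even for instances in which every admissible strategy pays off the loan.
\item If $\omega e^{\beta T}\le1$, it is NP-hard to decide whether an instance satisfies $x<x^*$.
\item For each $n$ there are a function $m$ with at most $4n+3$ steps (or $2n+1$ dates), disjoint sets $I_1,\dots,I_n\subset\T$, and balances $x_0<x_1<\dots<x_{2^n-1}$ with the following property. For every optimal strategy at $x_y$, the fraction
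\[
\int_{I_j}(\alpha-m)\,d\mu\ \Big/\int_{I_j}(M-m)\,d\mu
\]
is within $1/10$ of the $j$th binary digit of $y$.
\end{enumerate}
\end{theorem}

Part (iii) needs no assumption from complexity theory. As a forgiven loan grows, each extra payment in \eqref{alphax} is dropped at most once. As a loan that is paid off grows, the extra payments may count in binary.

In part (ii), $\hat x=0$ and $\alpha^x=m$, so the best way to reach forgiveness is simply to pay the minimum. Under compounding, the borrower finds the better regime by pricing two strategies. Under simple interest the critical balance still exists, but it is hard to locate.

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

Lemma \ref{lem:sub} establishes complementarity for the final balance. Proposition \ref{prop:min} deduces that minimizers are ordered, and Lemma \ref{lem:gap} transfers this information from $F$ to $J$. The two theorems follow.

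We begin with two observations. First, for every $x\in\R$ the system \eqref{dyn} has a unique solution, which is the uniform limit of the iteration
\begin{equation}\label{picard}
p^0\equiv x,\qquad b^n_t=x+\rho\int_0^tp^n_s\,ds-A_t,\qquad p^{n+1}_t=\inf\{b^n_s:s\in\T\cup\{0\},\ s\le t\}.
\end{equation}
This is Picard's argument, since the infimum is 1-Lipschitz in the uniform norm. Gronwall's inequality gives
\begin{equation}\label{lip}
\|p-p'\|_\infty\le\|b-b'\|_\infty\le e^{\rho T}\big(|x-x'|+\|A-A'\|_\infty\big).
\end{equation}
Second, for $x>0$ the definition of $E$ gives $b_t^+=x+\rho\int_0^tp_s^+ds-A_t+E_t$. Integration by parts then yields
\begin{equation}\label{Jint}
J(x,\alpha)=x+\int_0^Te^{-rt}(\rho p_t^+-rb_t^+)\,dt-(1-\omega)e^{-rT}b_T^+ .
\end{equation}

Order the pairs $\xi=(x,\alpha)$, with $x\in\R$ and $0\le\alpha\in L^1(\mu)$, by setting $\xi\preceq\xi'$ if $x\ge x'$ and $\alpha\le\alpha'$. Thus $\xi\vee\xi'=(x\wedge x',\alpha\vee\alpha')$ and $\xi\wedge\xi'=(x\vee x',\alpha\wedge\alpha')$. A function $\varphi$ is \emph{submodular} if $\varphi(\xi\vee\xi')+\varphi(\xi\wedge\xi')\le\varphi(\xi)+\varphi(\xi')$ for all $\xi,\xi'$.

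\begin{lemma}\label{lem:sub}
The map $\xi\mapsto b_T(\xi)$ is concave and submodular. If $\xi\preceq\xi'$, then $t\mapsto b_t(\xi)-b_t(\xi')$ is nondecreasing, and hence at least $x-x'$. If in addition $x=x'$, then
\begin{equation}\label{compound}
b_T(\xi)-b_T(\xi')\le\int e^{\rho(T-t)}(\alpha'_t-\alpha_t)\,d\mu(t).
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that each $p^n_t$ in \eqref{picard} is nonincreasing, concave, and submodular in $\xi$. This is clear for $n=0$. If it holds for $n$, then each $b^n_t$ has the same three properties. Moreover, for $s\le s'$ the increment
\[
b^n_{s'}-b^n_s=\rho\int_s^{s'}p^n_u\,du-(A_{s'}-A_s)
\]
is nonincreasing in $\xi$. Consequently, for any $\xi,\xi'$ and $s\le s'$,
\begin{align*}
b^n_{s'}(\xi\vee\xi')+b^n_s(\xi\wedge\xi')
&=b^n_s(\xi\vee\xi')+b^n_s(\xi\wedge\xi')+(b^n_{s'}-b^n_s)(\xi\vee\xi')\\
&\le b^n_s(\xi)+b^n_s(\xi')+(b^n_{s'}-b^n_s)(\xi')\\
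&=b^n_s(\xi)+b^n_{s'}(\xi').
\end{align*}
If $s'<s$, exchange the roles of $(s,\xi)$ and $(s',\xi')$. In both cases, for $s,s'\le t$ in $\T\cup\{0\}$,
\[
p^{n+1}_t(\xi\vee\xi')+p^{n+1}_t(\xi\wedge\xi')\le b^n_s(\xi)+b^n_{s'}(\xi').
\]
Taking the infimum over $s$ and $s'$ shows that $p^{n+1}_t$ is submodular. It is nonincreasing and concave as an infimum of such functions, which completes the induction.

Letting $n\to\infty$ proves all claims except \eqref{compound}. For that one, let $h_t:=b_t(\xi)-b_t(\xi')$. Since $h$ is nondecreasing, $p_t(\xi)-p_t(\xi')\le h_t$. Thus $h_t\le\rho\int_0^th_s\,ds+A'_t-A_t$, and Gronwall's inequality applies.
\end{proof}

For a bounded measurable function $\pi$ on $\T$, let
\[
H(x,\alpha):=\int\pi\alpha\,d\mu+b_T(x,\alpha).
\]
Then $F=\omega e^{-rT}H$ for $\pi(t)=e^{r(T-t)}/\omega$.

\begin{proposition}\label{prop:min}
For each $x\in\R$, the function $H(x,\cdot)$ has a smallest minimizer $\alpha^x$ on $\A$, and $\alpha^x_t\in\{m(t),M(t)\}$. This minimizer is nonincreasing in $x$ and $\pi$, nondecreasing in $(m,M)$, and right-continuous in $x$ as a map into $L^1(\mu)$.
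\end{proposition}

\begin{proof}
Fix $x$ and let $e(\alpha):=H(x,\alpha)-\inf_\A H(x,\cdot)\ge0$. By \eqref{lip}, $e$ is finite and continuous in $L^1(\mu)$. By Lemma \ref{lem:sub}, $e(\alpha\wedge\alpha')\le e(\alpha)+e(\alpha')$. Dominated convergence extends this to
\begin{equation}\label{meet}
e\big(\inf\nolimits_n\alpha^n\big)\le\sum\nolimits_ne(\alpha^n).
\end{equation}
Choosing $e(\alpha^n)\le2^{-n}$ shows that $\liminf_n\alpha^n$ is a minimizer. Next, choose minimizers whose integrals decrease to the infimum of $\int\alpha\,d\mu$ over all minimizers. By \eqref{meet}, their pointwise infimum $\alpha^x$ is a minimizer, and it has the least integral. For any minimizer $\alpha$, the strategy $\alpha\wedge\alpha^x$ is also one, so $\alpha^x\le\alpha$.

Let $h:=(\alpha^x-m)\wedge(M-\alpha^x)$. Both $\alpha^x\pm h$ are admissible, and concavity gives $e(\alpha^x-h)+e(\alpha^x+h)\le0$. So $\alpha^x-h$ is a minimizer, and $h=0$.

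Now consider a second problem, with $x'\ge x$, $\pi'\ge\pi$, $m'\le m$, and $M'\le M$. Denote the two smallest minimizers by $\alpha$ and $\alpha'$. Then $\alpha\vee\alpha'\in\A$, $\alpha\wedge\alpha'\in\A'$, and by Lemma \ref{lem:sub}
\[
H(x,\alpha\vee\alpha')+H'(x',\alpha\wedge\alpha')\le H(x,\alpha)+H'(x',\alpha')-\int(\pi'-\pi)(\alpha'-\alpha)^+d\mu .
\]
Hence $\alpha\wedge\alpha'$ minimizes $H'(x',\cdot)$, and so $\alpha'\le\alpha$.

Finally, if $x_n\downarrow x$, then $\alpha^{x_n}$ increases to a limit that is at most $\alpha^x$. By \eqref{lip} the limit minimizes $H(x,\cdot)$, so it equals $\alpha^x$.
\end{proof}

\begin{lemma}\label{lem:gap}
On $(\hat x,\infty)\times\A$, the difference $D:=F-J$ is nonnegative, vanishes where $b_T>0$, and is nondecreasing for $\preceq$. If $\xi\preceq\xi'$ and $b_T(\xi')<b_T(\xi)\le0$, then $D(\xi')>D(\xi)$.
\end{lemma}

\begin{proof}
From $\tau$ onward, $p=b$ on $\T$ and the dynamics are linear. Hence $b_T^-=\int\Gamma_t\,dE_t$, where $\Gamma_t=e^{\rho(T-t)}$ for the continuous calendar, and $\Gamma_{t_k}=\prod_{i=k}^N(1+\rho(t_{i+1}-t_i))$ with $t_{N+1}:=T$ for a discrete one. Therefore
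\[
D=\int\big(e^{-rt}-\omega e^{-rT}\Gamma_t\big)\,dE_t .
\]
As $\Gamma_t\le e^{\rho(T-t)}$, the integrand is strictly positive for $t>t_\oc$. If $x>\hat x$, then $b_{t_\oc}(x,\alpha)\ge b_{t_\oc}(x,M)>0$, so $E$ is carried by $(t_\oc,T]$.

It remains to check that $\xi\preceq\xi'$ implies $dE\le dE'$; the two measures then differ whenever the values of $b_T^-$ do. We may assume $b_T(\xi)\le0$, and then $\tau'\le\tau$. On $(\tau,T]$ we have $dE=dA\le dA'=dE'$. At $\tau$, the mass of $E$ is $-b_\tau$. If $\tau'=\tau$, this is at most $-b'_\tau$. If $\tau'<\tau$, it is at most the jump of $A$ at $\tau$, hence at most the jump of $A'$, which is the mass of $E'$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (i) follows from Lemma \ref{lem:sub}.

(ii) Let $\alpha^x$ be given by Proposition \ref{prop:min}, and set
\[
X(t):=\sup\{q\in\mathbb Q: q>0,\ \alpha^q_t=M(t)\},\qquad\sup\emptyset:=0.
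\]
By monotonicity and right-continuity, $\alpha^x$ is the supremum of $\alpha^q$ over rational $q>x$. This is \eqref{alphax}. By \eqref{compound}, lowering payments to $m$ after $t_\oc$ does not increase $F$, so $X=0$ there. Raising $\omega$ or lowering $r$ lowers $\pi$, which raises every $\alpha^q$ and thus $X$.

To treat an increase of the bounds, join the old and new bounds by a segment $(m^s,M^s)$, $0\le s\le1$, and fix $q$. For almost every $t$, the smallest minimizers satisfy $\alpha^{q,s}_t\in\{m^s(t),M^s(t)\}$ and are nondecreasing along rational $s$. For such a $t$, choose a rational partition $(s_i)$ of $[0,1]$ with $m^{s_{i+1}}(t)<M^{s_i}(t)$ for all $i$. A payment that is maximal at $s_i$ must then be maximal at $s_{i+1}$. Hence $X(t)$ does not decrease.

(iii) The set $\A$ is weakly sequentially compact in $L^1(\mu)$, and weak convergence in $\A$ implies uniform convergence of cumulative payments. By \eqref{lip} and \eqref{Jint}, optimal strategies exist. If $\alpha$ is optimal at $x>\hat x$, then part (i) and Lemma \ref{lem:gap} give
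\[
J(x,\alpha\vee\alpha^x)\le J(x,\alpha)-\big(F(x,\alpha\wedge\alpha^x)-f(x)\big).
\]
Thus $\alpha\wedge\alpha^x$ minimizes $F(x,\cdot)$, which means that $\alpha\ge\alpha^x$.

Let $x^*$ be the supremum of those $x>\hat x$ at which some optimal strategy pays off the loan, with $x^*:=\hat x$ if there are none. It is finite, since no loan larger than $\int M\,d\mu$ can be paid off. If $x>x^*$ and $\alpha$ is optimal, then
\[
v(x)=F(x,\alpha)\ge F(x,\alpha^x)\ge J(x,\alpha^x)\ge v(x).
\]
So $\alpha^x$ is optimal and $v(x)=f(x)$.

If $\hat x<x<x^*$, choose $\xi'=(x',\alpha')$ with $x'>x$, $\alpha'$ optimal at $x'$, and $b_T(\xi')\le0$. Let $\xi=(x,\alpha)$ be any pair with $\alpha\in\A$ and $b_T(\xi)>0$. By Lemma \ref{lem:sub}, $b_T(\xi\wedge\xi')>0$ and $b_T(\xi\vee\xi')<b_T(\xi')$. By Lemma \ref{lem:gap}, $D(\xi\wedge\xi')=D(\xi)=0$ and $D(\xi\vee\xi')>D(\xi')$. Since $F$ is submodular,
\[
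J(x,\alpha\vee\alpha')+J(x',\alpha\wedge\alpha')<J(x,\alpha)+J(x',\alpha').
\]
The optimality of $\alpha'$ now gives $J(x,\alpha\vee\alpha')<J(x,\alpha)$, so $\alpha$ is not optimal.
\end{proof}

\begin{remark}
The construction of $X$ uses only Lemma \ref{lem:sub}, countable maxima and minima, and dominated convergence. It therefore applies to the expected cost $\mathbb E[F]$ when $m$, $M$, and the strategies are progressively measurable processes and $\mathbb E\int M\,d\mu<\infty$. In that setting $X$ is a progressively measurable process, and \eqref{alphax} minimizes $\mathbb E[J]$ for each $x$ such that $b_T(x,M)>0$ almost surely.
\end{remark}

The algorithm rests on another view of simple interest: it is compound interest with the compounding dates chosen by the borrower.

\begin{proof}[Proof of Theorem \ref{th:alg}]
Set $t_0:=0$ and $t_{N+1}:=T$. Write $\alpha_k,m_k,M_k$ for the values at $t_k$, and let them be zero for $k=N+1$. For $S\subset\{1,\dots,N\}$, define
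\[
b^S_0:=x,\qquad b^S_{k+1}:=b^S_k+\rho(t_{k+1}-t_k)\,b^S_{\sigma(k)}-\alpha_{k+1},
\]
where $\sigma(k)$ is the largest element of $S\cup\{0\}$ not exceeding $k$. The true balance follows the same recursion with $p_{t_k}$ in place of $b^S_{\sigma(k)}$. As $p_{t_k}\le b_{t_{\sigma(k)}}$, induction gives $b_{t_k}\le b^S_k$ for all $k$. Equality holds throughout for
\[
S(\xi):=\{k\in\{1,\dots,N\}: b_{t_k}(\xi)\le b_{t_j}(\xi)\text{ for all }j<k\}.
\]
Thus $F=\min_SF^S$, where $F^S$ is the linear function of $(x,\alpha)$ obtained by putting $b^S_{N+1}$ in place of $b_T$ in \eqref{F}.

Each $L_S(x):=\min_{\alpha\in\A}F^S(x,\alpha)$ is affine in $x\in\R$. We have $f\le L_S$, with equality at $x$ for $S=S(x,\alpha^x)$. By Lemma \ref{lem:sub}, the increments of $b$ are nonincreasing in $\xi$, so the set $S(\xi)$ is nondecreasing in $\xi$. By Proposition \ref{prop:min}, the sets $S(x,\alpha^x)$, $x\in\R$, therefore form a chain, which has at most $N+1$ members. So $f$ is the minimum of at most $N+1$ affine functions.

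Let $f_j(y)$ be the analogue of $f$ for a loan of size $y\in\R$ that starts just after the payment at $t_j$, with costs still discounted to time zero. Set $f_{N+1}(y):=\omega e^{-rT}y$. Each $f_j$ has at most $N+1$ pieces, and $f_0=f$. Splitting at the first element $k>j$ of $S\cup\{N+1\}$ gives
\[
f_j(y)=\min_{k>j}\ \min_{\alpha_{j+1},\dots,\alpha_k}\bigg\{\sum_{i=j+1}^ke^{-rt_i}\alpha_i+f_k\Big(\big(1+\rho(t_k-t_j)\big)y-\sum_{i=j+1}^k\alpha_i\Big)\bigg\}.
\]
Hence $f_j$ is the lower envelope of $O(N^2)$ lines. There is one for each $k>j$ and each piece $y\mapsto\lambda y+a$ of $f_k$, namely
\begin{equation}\label{lines}
y\mapsto\lambda\big(1+\rho(t_k-t_j)\big)y+a+\sum_{i=j+1}^k(e^{-rt_i}-\lambda)\alpha_i,
\qquad\alpha_i:=\begin{cases}M_i&\text{if }e^{-rt_i}<\lambda,\\ m_i&\text{otherwise.}\end{cases}
\end{equation}
When $j$ decreases by one, each line is updated in $O(1)$ operations. The envelope is found in $O(N^2\log N)$ operations by sorting the slopes. The total is $O(N^3\log N)$.

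To obtain $X$, store with each line its predecessor and the number of maximum payments in its strategy. Among identical lines, keep one with the lowest count. We claim that, for $y$ outside a finite set, the line retained for $f_j$ at $y$ has the lowest count among all minimizers with values in $\{m_i,M_i\}$. Argue by backward induction. Discard the crossing points of the lines \eqref{lines}, and the finitely many $y$ that some choice of $k$ and of extreme payments sends into the exceptional set of $f_k$. At any other $y$, take a minimizing pair $(S,\alpha)$ with the lowest count. Replace its part after $k$ by that of the line retained for $f_k$, and then replace its first payments by those in \eqref{lines}. Neither step raises the cost or, as the cost is already minimal, the count. This proves the claim. The minimizer with the lowest count is $\alpha^x$. By right-continuity, $\alpha^x$ is always the strategy stored with the piece of $f$ immediately to the right of $x$. So $X$ can be read off in $O(N^2)$ further operations.

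Finally, Proposition \ref{prop:min} allows any $\pi$, so the argument remains valid if the discount factors are replaced by positive rationals. An error $\eta$ in each factor changes $f(x)$ by at most $2\eta e^{\rho T}(|x|+\sum_kM_k)$. Every line computed is of the form $F^S(\cdot,\alpha)$ with $\alpha_k\in\{m_k,M_k\}$, so its coefficients have polynomial size.
\end{proof}

\section{Proofs for Section \ref{sec:payoff}}\label{sec:proofs2}

We reduce from the subset-sum problem, which is NP-complete \cite{Karp}: given positive integers $w_1,\dots,w_n$ with sum $W$, and an integer $y\in[0,W]$, decide whether $w\cdot z=y$ for some $z\in\{0,1\}^n$. Proposition \ref{prop:gadget} encodes this problem in a discrete calendar with real data. The next lemma allows us to round those data and to pass to the continuous calendar.

\begin{lemma}\label{lem:stable}
Consider two loans with the same terms, possibly on different calendars. Let their sizes be $x,x'\in(0,B]$, and let their cumulative payments satisfy $A_T,A'_T\le B$. Suppose that $|x-x'|\le\eta$ and, with $\bar t:=(t+\eta)\wedge T$,
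\[
A'_t\le A_{\bar t}+\eta\quad\text{and}\quad A_t\le A'_{\bar t}+\eta\qquad\text{for all }t\in[0,T].
\]
Then $|J-J'|+|b_T^+-(b'_T)^+|\le C\eta$, where $C$ depends only on $B$ and the terms.
\end{lemma}

\begin{proof}
Before payoff, the balance increases between the dates of a discrete calendar. So we may take the infimum in \eqref{dyn} over all $s\in[0,t]$ without changing $b^+$ or $p^+$. Below, $C$ may change from line to line.

Write $b=Y-A$ with $Y_t:=x+\rho\int_0^tp_s\,ds$. By Gronwall's inequality, $|p|\le C$, so $Y$ is Lipschitz. Let $U_t:=\sup_{s\le t}|Y_s-Y'_s|$. For $s\le t$,
\[
b'_s\ge Y_s-U_t-A_{\bar s}-\eta\ge b_{\bar s}-U_t-C\eta,
\]
and hence $p'_t\ge p_{\bar t}-U_t-C\eta$. Since $p$ is monotone and bounded, $\int_0^T(p_t-p_{\bar t})\,dt\le C\eta$. Together with the symmetric estimate, this gives
\[
\int_0^t|p_s-p'_s|\,ds\le2\int_0^tU_s\,ds+C\eta .
\]
Also $U_t\le\eta+\rho\int_0^t|p_s-p'_s|\,ds$, so $U_T\le C\eta$ by Gronwall's inequality. The hypothesis implies $\int_0^T|A_t-A'_t|\,dt\le C\eta$ and $|A_T-A'_T|\le\eta$. Thus $\int_0^T(|p-p'|+|b-b'|)\,dt+|b_T-b'_T|\le C\eta$, and \eqref{Jint} completes the proof.
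\end{proof}

\subsection{The Construction}

The calendar has $n$ rounds. In round $j$ the borrower may make a small extra payment proportional to $w_j$. Its first part only clears accrued interest, which is wasteful, and its second part retires principal, which is profitable. The dates are tuned so that the two effects cancel when the payment is made in full. A large payment at the end of the last round then nearly settles the debt, and it is cheapest to use that payment exactly.

In this section, $O(\cdot)$ hides constants that depend only on the terms. The number $\gamma>0$ is rational and sufficiently small depending only on the terms. Set
\[
\varepsilon:=\gamma^{n+2}/W^2,\qquad \ell_j:=\gamma^j,\qquad R_j:=1+\rho\ell_j,\qquad s_j:=\ell_1+\dots+\ell_j,\qquad d_j:=e^{-rs_j}
\]
for $1\le j\le n+1$, with $s_0:=0$ and $d_0:=1$. Note that $s_{n+1}\le2\gamma<T$. Let $c(t):=e^{-rt}(1+\rho t)=1+\beta t+O(t^2)$, so that $c(\ell_j)>1$. Define
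\[
\kappa:=\frac{c(\ell_{n+1})-1}{2}=\Big(\frac\beta2+O(\gamma)\Big)\gamma^{n+1},\qquad\lambda_n:=(1+\kappa)d_n,\qquad\lambda_{j-1}:=R_j\lambda_j\quad(1\le j\le n).
\]
Then $\lambda_j/d_j=(1+\kappa)\prod_{k=j+1}^nc(\ell_k)=1+O(\gamma^{j+1})$, and so $d_{j-1}/\lambda_j=1+r\ell_j+O(\gamma\ell_j)$. We may therefore write
\begin{equation}\label{theta}
d_{j-1}=\lambda_j(1+\rho\ell_j\theta_j),\qquad\text{where}\quad\theta_j=r/\rho+O(\gamma)\in(0,1).
\end{equation}

Next, define reference balances and payments by
\[
Q_0:=1,\qquad Q_j:=R_jQ_{j-1}-q_j,\qquad q_j:=6\rho\ell_j\quad(j<n),\qquad q_n:=R_nQ_{n-1}.
\]
Thus $Q_n=0$, while $q_n$ and $Q_0,\dots,Q_{n-1}$ all equal $1+O(\gamma)$. For $1\le j\le n$, let
\[
g_j:=\frac{\varepsilon w_j}{2d_{j-1}},\qquad h_j:=\frac{(3-2\theta_j)g_j}{\rho Q_{j-1}},\qquad u_j:=s_{j-1}+h_j .
\]
Since $0<h_j=O(\varepsilon w_j)=O(\gamma^{n+2})$, we have $s_{j-1}<u_j<s_j$. The \emph{ideal instance} has the $N=2n+1$ dates $u_1<s_1<\dots<u_n<s_n<s_{n+1}$, the bounds
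\[
m(u_j):=g_j,\qquad m(s_j):=q_j/3\quad(j\le n),\qquad m(s_{n+1}):=1,\qquad M:=3m,
\]
and the initial balance
\[
x_y:=1+\frac1{\lambda_0}\Big(\varepsilon y+\sum_{j=1}^n\lambda_jg_j\Big)=1+O(\varepsilon W).
\]
Only the initial balance depends on $y$. Write the payment at $u_j$ as $a_j=g_j(1+2z_j)$ with $z_j\in[0,1]$, and let $\bar z_j\in\{0,1\}$ be a nearest integer to $z_j$. Finally, set
\[
K_y:=\sum_{j=1}^nd_jq_j+\varepsilon\Big(\frac W2+y\Big),\qquad\tilde\kappa:=\frac\kappa{1+\kappa},\qquad G:=\varepsilon\tilde\kappa .
\]
Observe that $\varepsilon^2W^2=\varepsilon\gamma^{n+2}=O(\gamma G)$.

\begin{proposition}\label{prop:gadget}
In the ideal instance, every admissible strategy satisfies
\begin{equation}\label{lower}
J\ge K_y+G\Big(|y-w\cdot\bar z|+\sum_{j=1}^nw_j|z_j-\bar z_j|\Big)-O(\gamma G).
\end{equation}
If $z\in\{0,1\}^n$, $w\cdot z=y$, and the payments at $s_1,\dots,s_n$ are maximal, then $J=K_y+O(\gamma G)$.
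\end{proposition}

\begin{proof}
Let $a'_j$ be the payment at $s_j$, and let $P_j:=b_{s_j}$, so that $P_0=x_y$. Payments before $s_n$ total $O(\gamma)$, so until then the principal lies between $1/2$ and $2$. As $a'_j\ge2\rho\ell_j$, the payment at $s_j$ clears all accrued interest. Of the payment $a_j$, the amount $(a_j-\rho h_jP_{j-1})^+$ reaches the principal. Hence, for $1\le j\le n$,
\begin{equation}\label{rec}
P_j=R_jP_{j-1}-a_j-\rho(\ell_j-h_j)(a_j-\rho h_jP_{j-1})^+-a'_j .
\end{equation}
Moreover $P_n\le2/3+O(\gamma)$. Any remainder $P_n^+$ is therefore paid off at $s_{n+1}$, at the cost $d_n(1+2\kappa)P_n^+$, while an excess $P_n^-$ is not paid. This gives
\begin{equation}\label{cost}
J=\sum_{j=1}^ne^{-ru_j}a_j+\sum_{j=1}^nd_ja'_j+\lambda_nP_n+\tilde\kappa\,|\lambda_nP_n| .
\end{equation}

The right side of \eqref{rec} has slope at least $R_j$ in $P_{j-1}$, and the last two terms of \eqref{cost} together have slope at least $d_n$ in $P_n$. So raising $a'_j$ costs $d_j$ per unit and saves at least $d_n\prod_{k=j+1}^nR_k=d_j\prod_{k=j+1}^nc(\ell_k)\ge d_j$. We may thus assume that $a'_j=q_j$ for all $j\le n$.

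Then \eqref{rec} gives $|P_j-Q_j|\le R_j(|P_{j-1}-Q_{j-1}|+3g_j)$, so $P_j-Q_j=O(\varepsilon W)$. By the choice of $h_j$,
\[
a_j-\rho h_jP_{j-1}=2g_j(z_j-1+\theta_j)+O(\varepsilon^2w_jW).
\]
Substituting in \eqref{rec} and multiplying by $\lambda_j$ yields
\[
\lambda_j(P_j-Q_j)=\lambda_{j-1}(P_{j-1}-Q_{j-1})-\lambda_jg_j-\varepsilon w_j\big(z_j-\psi_j(z_j)\big)+O(\varepsilon^2w_jW),
\]
where
\begin{equation}\label{tent}
\psi_j(\zeta):=\zeta-\frac{\lambda_j}{d_{j-1}}\Big(\zeta+\rho\ell_j(\zeta-1+\theta_j)^+\Big)
=\frac{\lambda_j\rho\ell_j}{d_{j-1}}\min\big\{\theta_j\zeta,\ (1-\theta_j)(1-\zeta)\big\}.
\end{equation}
The second equality in \eqref{tent} follows from \eqref{theta}. Let $\Psi:=\sum_jw_j\psi_j(z_j)$. Summing over $j$ and using the definition of $x_y$, we obtain
\[
\lambda_nP_n=\varepsilon(y-w\cdot z+\Psi)+O(\varepsilon^2W^2).
\]
Also $\sum_je^{-ru_j}a_j=\varepsilon(W/2+w\cdot z)+O(\varepsilon^2W^2)$. Thus \eqref{cost} becomes
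\begin{equation}\label{exact}
J=K_y+\varepsilon\big(\Psi+\tilde\kappa\,|y-w\cdot z+\Psi|\big)+O(\gamma G).
\end{equation}
The second claim follows, because $\Psi=0$ on $\{0,1\}^n$.

For the first claim, let $\Delta:=\sum_jw_j|z_j-\bar z_j|$. By \eqref{theta} and \eqref{tent}, $\Psi\ge\frac12\min(r,\beta)\gamma^n\Delta$. As $\tilde\kappa=O(\gamma^{n+1})$, it follows that $(1-\tilde\kappa)\Psi\ge2\tilde\kappa\Delta$. Therefore
\[
\Psi+\tilde\kappa\,|y-w\cdot z+\Psi|\ge(1-\tilde\kappa)\Psi+\tilde\kappa\big(|y-w\cdot\bar z|-\Delta\big)\ge\tilde\kappa\big(|y-w\cdot\bar z|+\Delta\big),
\]
and \eqref{exact} gives \eqref{lower}.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem \ref{th:hard}]
We first turn the ideal instance into a \emph{rounded instance} with rational data. Let $\eta:=\varepsilon\gamma^{n+2}=O(\gamma G)$. The first date, the gaps between dates, and the minimum payments all exceed $2\eta$. For a discrete calendar, move each date by at most $\eta$, and each minimum payment by at most $\eta/(6N)$, to rational values. For the continuous calendar, spread each rounded payment uniformly over an interval with rational endpoints within $\eta$ of its date, and set $m:=\eta/(6T)$ elsewhere. In both cases keep $M=3m$, and take a rational $x$ with $|x-x_y|<\eta$. The ideal data are given by $O(n)$ arithmetic operations and exponentials, and $\log(1/\eta)=O(n\log(1/\gamma)+\log W)$. So the rounded instance, and a rational number within $\eta$ of $K_y+G/2$, can be computed in polynomial time.

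To a strategy in the rounded instance, associate the ideal strategy that pays at each date the same fraction of the optional amount $M-m$. Every ideal strategy arises in this way. The two strategies satisfy the hypotheses of Lemma \ref{lem:stable} with $B=5$, so their costs and their values of $b_T^+$ differ by $O(\gamma G)$. Thus Proposition \ref{prop:gadget} also holds in the rounded instance.

(i) If the subset-sum problem has a solution, then $v(x)\le K_y+O(\gamma G)$. Otherwise $|y-w\cdot\bar z|\ge1$ for all $\bar z$, and $v(x)\ge K_y+G-O(\gamma G)$. Computing $v(x)$ to within $\eta$ distinguishes the two cases. By time $s_{n+1}+\eta$ the minimum payments total $4/3+O(\gamma)$, whereas the loan and all interest on it total at most $1+O(\gamma)$. Hence every admissible strategy pays off the loan.

(iii) Take $w_j=2^{j-1}$, and let $I_j$ be the date or interval that replaces $u_j$. The function $m$ does not depend on $y$, and $x_y$ increases with $y$. Each $y\in\{0,\dots,2^n-1\}$ is a subset sum, so an optimal strategy at $x_y$ costs at most $K_y+O(\gamma G)$. By \eqref{lower},
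\[
|y-w\cdot\bar z|+\sum_jw_j|z_j-\bar z_j|=O(\gamma)<1/10 .
\]
So $\bar z$ is the binary expansion of $y$, and $|z_j-\bar z_j|<1/10$ for all $j$.

(ii) We lower the last minimum payment so that the strategy $m$ ends in forgiveness and costs exactly $K:=K_y+G/2$. Let $J_0$ be the cost of $m$ in the ideal instance. Under this strategy $P_n=2/3+O(\gamma)$. Paying $3/5$ more at $s_n$ is admissible and saves $\frac65\kappa d_n\ge\kappa$. By \eqref{lower} and $G\le\varepsilon\kappa$, it follows that $J_0-K\ge\kappa/2$. Also $J_0-K=O(\gamma)$, since both numbers are $1+O(\gamma)$. Define
\[
\sigma:=d_{n+1}-\omega e^{-rT}\big(1+\rho(T-s_{n+1})\big)=1-\omega c(T)+O(\gamma),\qquad\nu:=\frac{J_0-K}\sigma .
\]
Because $\omega c(T)<\omega e^{\beta T}\le1$, we have $\kappa/2\le\nu=O(\gamma)$.

Now redefine $m(s_{n+1}):=R_{n+1}P_n-\nu=2/3+O(\gamma)$, with $P_n$ computed under minimum payments, and keep $M=3m$. Minimum payments then leave the principal $\nu$ and no accrued interest at $s_{n+1}$. They satisfy $b_T\ge\nu$ and cost $J_0-\sigma\nu=K$. The maximum payment at $s_{n+1}$ still pays off the loan, whatever was paid earlier. For given payments up to $s_n$, the new cost is at least the old cost minus $b_T^+$, and equals the old cost if the loan is paid off.

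Round this instance as before. Since $\eta=O(\gamma\varepsilon\kappa)$ and $\nu\ge\kappa/2$, Lemma \ref{lem:stable} shows that $m$ still does not pay off the loan and costs $K+O(\gamma G)$. As $t_\oc=0$, Theorem \ref{th:main}(ii) shows that $m$ minimizes $F$. It is thus the cheapest strategy that does not pay off the loan.

If the subset-sum problem has a solution, some strategy costs $K_y+O(\gamma G)<J(x,m)$, so every optimal strategy pays off the loan. If it has none, consider any strategy that pays off the loan. Its ideal counterpart has $b_T^+=O(\gamma G)$, so by \eqref{lower} it costs at least $K_y+G-O(\gamma G)>J(x,m)$. Hence no optimal strategy pays off the loan. Both conclusions hold for all initial balances within $\eta$ of $x_y$, and so in a neighborhood of $x$. By Theorem \ref{th:main}(iii) with $\hat x=0$, we have $x<x^*$ in the first case and $x>x^*$ in the second.
\end{proof}

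\section{Conclusion}\label{sec:conc}

Simple interest makes the payments on a student loan reinforce one another. For balances that cannot be repaid by the critical horizon, this preserves a single critical balance. Above it, the optimal strategies for all loan sizes are described by one curve, whatever the income path, and on a discrete calendar that curve can be computed quickly.

When the loan is to be paid off, accrued interest works as a fixed charge on each extra payment, and the borrower faces a combinatorial choice. Unless $\mathrm P=\mathrm{NP}$, an efficient solution in this case must either restrict the shape of income or settle for an approximation.

\end{document}
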